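# Binary matrices of polylogarithmic column weight for deterministic compressed sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deterministic compressed sensing schemes based on incoherent binary matrices, such as that of Lau and Jedwab, need $\Omega(k)$ ones per column for sparsity $k$. We show that $O(\log^2 k)$ ones suffice when $k$ is polylogarithmic in the signal length $N$ and $N^\gamma$ measurements are allowed, for any fixed $\gamma\in(0,1)$. The matrix is strongly explicit, and recovery with an $\ell_p/\ell_1$ guarantee takes sublinear time. For $p>1$, every matrix with at most $N^{1/3}$ rows obtained from an additive code needs $\Omega(\log k)$ ones per column. For larger sparsities, from $2^{(\log\log N)^2}$ to a small power of $N$, and for $\gamma\le1/5$, we determine the least column weight up to a constant factor in the exponent within a class that generalizes the Kautz-Singleton construction.**

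## I. Introduction

### A. Context

A compressed sensing scheme consists of an $m\times N$ matrix $\mathcal M$ and an algorithm that turns the sketch $\mathcal M\mathbf x$ into an approximation $\widehat{\mathbf x}$ of $\mathbf x\in\mathbb R^N$. It has an $\ell_p/\ell_1$ guarantee if

$$\|\mathbf x-\widehat{\mathbf x}\|_p\le Ck^{1/p-1}\|\mathbf x-\mathbf x_k\|_1, \tag{1}$$

where $\mathbf x_k$ is a best $k$-term approximation to $\mathbf x$. A *deterministic* scheme satisfies (1) for all $\mathbf x$ with one matrix. A *nonuniform* scheme uses random bits and, for each $\mathbf x$, satisfies (1) with probability greater than $1/2$.

Lau and Jedwab [1], building on Iwen [2], assess schemes by four properties: few measurements (P1), fast recovery (P2), small error (P3) and few random bits (P4). Removing the randomness from their scheme has a large cost in a fifth property:

(P5) the *column weight* $K$, the largest number of nonzero entries in a column of $\mathcal M$, is small.

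This is the number of measurements to be updated when one entry of $\mathbf x$ changes. The two randomized schemes of [1] have weights $O(\log k\log N)$ and $O(\log N)$, whereas the deterministic one has weight of order $k\log^2N$.

A factor $k$ is built into the method of [1]. Its analysis uses columns with at least $K$ ones and pairwise overlaps at most $\alpha\ge1$, and requires $K=\Omega(k\alpha)$. We ask how far $K$ can be reduced by other methods.

### B. Related Work

The matrices in [1] come from the constructions of Kautz and Singleton [3] and Porat and Rothschild [4]. Such incoherent matrices also give $\ell_\infty/\ell_1$ guarantees [5]. Table I lists their parameters.

Several lower bounds suggest that $K$ must be polynomial in $k$. Nelson and Nguyễn [6] show that coherence $1/k$ and the restricted isometry property each force $K=\Omega(k)$, unless $m$ is close to $N$. Recent explicit restricted isometries [7] therefore do not help with (P5). Allen-Zhu, Gelashvili and Razenshteyn [8] prove $K=\Omega(k^{p-1})$ for schemes that also tolerate measurement noise in $\ell_p$, with $\mathcal M$ scaled to have operator norm 1.

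These bounds do not follow from (1) alone. The general bound of Larsen, Nelson and Nguyễn [9] on nonadaptive update time does not grow with $k$, and is only a constant when the space is $N^\gamma$.

| Paper | Rows $m$ | Column weight $K$ | Scope |
|---|---|---|---|
| [3] | $O(k^2\log_k^2N)$ | $O(k\log_kN)$ | construction |
| [4] | $O(k^2\log N)$ | $O(k\log N)$ | construction |
| [1, Corollary 5] | $O(k^2\log^2N)$ | $O(k\log^2N)$ | construction |
| Corollary 1 | $\le N^\gamma$ | $O(\log^2k)$ | construction, $k\le\operatorname{polylog}N$ |
| Corollary 1 | $\le N^\gamma$ | $O(\log^2k)\,k^{O(1/\log\log_kN)}$ | construction, $k\le N^c$ |
| Theorem 3 | $\le N^{1/3}$ | $\Omega(\log k)$ | all group matrices, $p>1$ |
| Corollary 2 | $\le N^{1/5}$ | $k^{\Omega(1/\log(2+\log_km))}$ | all array matrices, $p>1$ |

TABLE I. Column weights of deterministic schemes. The constant $c>0$ depends on $\gamma$. Group and array matrices are defined in Section II-A.

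### C. Our Contributions

Our main result (Theorem 2 and Corollary 1) is a deterministic binary scheme with at most $N^\gamma$ measurements and runtime $O(N^\gamma)$ that satisfies (1) for every $p\in[1,\infty]$. Its column weight is $O(\log^2k)$ when $k\le\operatorname{polylog}N$. The proof identifies the estimation error with the Euler characteristic of a real algebraic set of low degree.

We then prove two lower bounds for $p>1$, valid for every recovery algorithm.

- The first (Theorem 3) shows that, for group matrices with at most $N^{1/3}$ rows, $\log^2k$ cannot be replaced by $o(\log k)$. It also limits how few random bits the method of [1, Corollary 4] can use (Remark 1).
- The second (Theorem 4 and Corollary 2) is a tradeoff between rows and weight for array matrices with at most $N^{1/5}$ rows. In particular, $k^{O(1)}$ rows force weight $k^{\Omega(1)}$. A probabilistic construction shows that the exponent has the right order for $N^\gamma$ rows and $2^{(\log\log N)^2}\le k\le N^c$ (Corollary 3).

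Our schemes use many more measurements than those of [1], and we do not treat measurement noise. The lower bounds concern the two named classes, not all binary matrices.

Several ideas have antecedents. Our estimators resemble the Boolean sums of interpolation theory [10], and signed weights are used for error reduction in [11]. Generic evaluation points are familiar from maximally recoverable codes [12], and Euler characteristics of subspace arrangements from [13]. The recovery loop is a form of orthogonal matching pursuit [14]. Lemma 8 adapts the halving and fingerprint arguments of [15], [16].

## II. Ingredients of the Construction

We write $[n]=\{0,\dots,n-1\}$, and $\log$ has base 2. Arithmetic on real numbers has unit cost. As in [1], a matrix is *strongly explicit* if each column can be computed in time $\operatorname{poly}(m)$.

### A. Group Matrices and Array Matrices

**Definition 1.** *Given $K$ maps on a set of size $N$, their block matrix has one block of rows for each map. The rows of a block are the indicator vectors of the nonempty fibres of that map, so the column weight is $K$.*

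*It is a **group matrix** if the set is an abelian group and the maps are homomorphisms.*

*It is an **array matrix** of width $w$ if the set is an orthogonal array of strength at least $3w$, and the maps are projections onto sets of coordinates, the largest having size $w$.*

Here an orthogonal array of strength $t$ is a set of words over an alphabet of size at least 2 in which any $t$ coordinates are jointly uniform. The matrices of [3] and [4], formed from full linear codes, are group matrices. The Kautz-Singleton matrix of a Reed-Solomon code of dimension at least 3 is also an array matrix of width 1.

### B. Zeros of a Polynomial on a Generic Grid

Fix integers $b\ge1$ and $D>L\ge2$, and put $n=L^b$. Let $\mathcal P(\mathbb F)$ be the $n$-dimensional space of polynomials in $z_0,\dots,z_{b-1}$ over a field $\mathbb F$ having degree less than $L$ in each variable. A *grid* is a family $\theta=(\theta_{t,a})$ of elements of $\mathbb F$, indexed by $[b]\times[D]$.

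**Definition 2.** *An assignment $\sigma$ is a subset of $[b]\times[D]$ containing at most one pair $(t,a)$ for each $t$. For $Y\in\mathcal P(\mathbb F)$, the polynomial $Y|_\sigma$ is obtained by substituting $z_t=\theta_{t,a}$ for each $(t,a)\in\sigma$. The zero pattern of $Y$ is*
$$\Sigma(Y)=\{\sigma:Y|_\sigma\text{ is the zero polynomial}\}.$$

Over $\mathbb R$, let $F_\sigma\subseteq\mathbb R^b$ be the affine subspace defined by these substitutions, and put $Z(Y)=\bigcup_{\sigma\in\Sigma(Y)}F_\sigma$. The key fact is that, on a generic grid, $Z(Y)$ is defined by equations whose degree does not depend on $D$.

**Lemma 1.** *Let the real numbers $\theta_{t,a}$ be algebraically independent over $\mathbb Q$. For every $Y\in\mathcal P(\mathbb R)$, the set $Z(Y)$ is the common zero set of real polynomials of total degree at most $bL$.*

*Proof.* Fix $u\in\mathbb R^b\setminus Z(Y)$. We find such a polynomial that vanishes on $Z(Y)$ but not at $u$. Let $\rho=\{(t,a):u_t=\theta_{t,a}\}$. This is an assignment and $u\in F_\rho$, so $Y|_\rho\ne0$.

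Let $B$ be a maximal set of pairs for which $\theta_B$ is algebraically independent over $\mathbb Q(u)$. Then $B\cap\rho=\emptyset$. Since $\mathbb Q(u)$ has transcendence degree at most $b$, we have $|B|\ge bD-b$. The set $A$ of pairs outside $B\cup\rho$ therefore has size at most $b$. Let $\Sigma'$ consist of the members of $\Sigma(Y)$ disjoint from $A$.

We claim that some $Y'\in\mathcal P(\mathbb R)$ vanishes on $F_\sigma$ for all $\sigma\in\Sigma'$ and has $Y'(u)\ne0$. Suppose not. Then evaluation at $u$ is a linear combination of the functionals that extract a coefficient of $Y'|_\sigma$, for $\sigma\in\Sigma'$. In the monomial basis, all these functionals have entries in $\mathbb K=\mathbb Q(u)(\theta_B)$. The combination can therefore be taken over $\mathbb K$.

Let $c\in\mathbb Q^b$ be zero in the coordinates assigned by $\rho$. There is an automorphism of $\mathbb K$ that fixes $\mathbb Q(u)$ and sends $\theta_{t,a}$ to $\theta_{t,a}-c_t$ for all $(t,a)\in B$. The same formula holds on $\rho$, where $\theta_{t,a}=u_t$ and $c_t=0$.

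Apply this automorphism to the linear relation. The result says that every member of $\mathcal P(\mathbb R)$ vanishing on all the sets $F_\sigma-c$, for $\sigma\in\Sigma'$, vanishes at $u$. The polynomial $Y(z+c)$ is such a member, so $Y(u+c)=0$. The points $u+c$ are dense in $F_\rho$, which gives $Y|_\rho=0$. This contradiction proves the claim.

Now $Y'\prod_{(t,a)\in A}(z_t-\theta_{t,a})$ vanishes on $Z(Y)$ and has degree at most $b(L-1)+b$. It is nonzero at $u$ because $A\cap\rho=\emptyset$. ∎

**Theorem 1** (Milnor [17, Theorem 2]). *If $Z\subseteq\mathbb R^b$ is the common zero set of polynomials of degree at most $d$, then the sum of the Betti numbers of $Z$ is at most $d(2d-1)^{b-1}$.*

**Lemma 2.** *For a grid as in Lemma 1 and every $Y\in\mathcal P(\mathbb R)$,*

$$\Big|\sum_{\sigma\in\Sigma(Y)}(1-D)^{-|\sigma|}\Big|\le\frac12\Big(\frac{2bL}{D-1}\Big)^b. \tag{2}$$

*Proof.* Let $Q=\prod_t[\min_a\theta_{t,a},\max_a\theta_{t,a}]$. Moving each point in a straight line to its nearest point of $Q$ preserves every $F_\sigma$. Thus $Z(Y)$ deformation retracts onto $Z(Y)\cap Q$.

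The grid divides $Q$ into faces, each a product of grid values and open intervals. There are $(D-1)^{b-|\sigma|}$ faces whose fixed coordinates are exactly those given by $\sigma$, and they have dimension $b-|\sigma|$. Since $\Sigma(Y)$ is closed under extending assignments, these faces lie in $Z(Y)$ if $\sigma\in\Sigma(Y)$ and miss it otherwise. The Euler characteristic is therefore

$$\chi(Z(Y))=\sum_{\sigma\in\Sigma(Y)}(1-D)^{b-|\sigma|}.$$

Lemma 1 and Theorem 1 give $|\chi(Z(Y))|\le(2bL)^b/2$. Divide by $(D-1)^b$. ∎

### C. Transfer to a Finite Field

**Lemma 3.** *Let $q\ge D^{3bn}$ be prime. In deterministic time $\operatorname{poly}(q)$ we can find a grid over $\mathbb F_q$ for which (2) holds for every $Y\in\mathcal P(\mathbb F_q)$.*

*Proof.* Regard the $\theta_{t,a}$ as indeterminates. Let $\mathcal V$ be the $(D+L)^b\times n$ matrix taking the coefficients of $Y$ to the coefficients of all the $Y|_\sigma$. Each entry is zero or a monic monomial, and the rows for $\sigma=\emptyset$ form an identity matrix.

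There are at most $(D+L)^{bn}$ minors of order $n$. Each has degree at most $nL$ in each indeterminate, and integer coefficients of magnitude at most $n!<q$. Nonzero minors thus remain nonzero modulo $q$.

Assign values in $\mathbb F_q$ to the indeterminates one at a time, keeping these minors nonzero. At each step at most $nL(D+L)^{bn}<D^{3bn}$ values are forbidden. Expanding the minors and testing values takes time $\operatorname{poly}(q)$.

The resulting matrix has the same row bases as the real matrix $\mathcal V$ of an algebraically independent grid, and hence the same independent sets of rows. Given $Y\in\mathcal P(\mathbb F_q)$, let $R$ be the set of rows annihilating it. No other row lies in the span of $R$ over $\mathbb F_q$, so none does over $\mathbb R$. A real vector space is not a finite union of proper subspaces, so some $Y'\in\mathcal P(\mathbb R)$ is annihilated by exactly the rows in $R$. Then $\Sigma(Y)=\Sigma(Y')$, and Lemma 2 applies. ∎

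## III. Main Results

### A. Overview of Techniques

Given integers $b,k\ge1$ and $L\ge2$, put

$$\epsilon=\frac1{32k},\qquad D=1+\big\lceil2bL(16k)^{1/b}\big\rceil,\qquad n=L^b. \tag{3}$$

The right side of (2) is then at most $\epsilon$. Take a prime $q\ge D^{3bn}$ and the grid of Lemma 3. Our matrix $\mathcal M$ is the group matrix on $\mathcal P(\mathbb F_q)$ defined by the $bD$ maps $Y\mapsto Y|_{\{(t,a)\}}$. Its parameters are

$$N=q^n,\qquad m=bD\,N^{1/L},\qquad K=bD.$$

For $b=1$ this is a Kautz-Singleton matrix. Two columns that meet in one block then cause an estimation error of order $1/D$.

For $b=2$, the other blocks can detect this collision. If $Y-W$ vanishes on a grid line, then each of the $D$ blocks in the other direction sees a zero where it crosses that line. Giving the line weight $1/(D-1)$ and each crossing weight $-1/(D-1)^2$ leaves an error of only $1/(D-1)^2$. Lemma 2 shows that such cancellation occurs for every polynomial and every $b$.

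### B. Recovery Algorithm: Estimation, Identification, Refitting

An *estimator* for $\mathcal M$ is an $N\times N$ matrix $\mathcal E$ whose rows lie in the row space of $\mathcal M$, and for which every entry of $I-\mathcal E$ has magnitude at most $\epsilon$. Thus $\mathcal E\mathbf r$ is determined by $\mathcal M\mathbf r$, and

$$\|\mathbf r-\mathcal E\mathbf r\|_\infty\le\epsilon\|\mathbf r\|_1\quad\text{for all }\mathbf r\in\mathbb R^N. \tag{4}$$

**Algorithm 1.** Recovery of $\mathbf x$ from $\mathbf y=\mathcal M\mathbf x$.

Set $S=\emptyset$ and $\widehat{\mathbf x}=\mathbf 0$. Repeat the following steps $2k$ times, then output $\widehat{\mathbf x}$.

1. Form the sketch $\mathbf y-\mathcal M\widehat{\mathbf x}$ of the residual $\mathbf r=\mathbf x-\widehat{\mathbf x}$.
2. *Identification.* Find a set $T$ containing every $Y$ with $|r_Y|>5\epsilon\|\mathbf r\|_1$.
3. *Estimation.* If $T\setminus S$ is nonempty, add to $S$ an element $Y$ of it maximizing $|(\mathcal E\mathbf r)_Y|$.
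4. *Refitting.* Replace $\widehat{\mathbf x}$ by the vector supported on $S$ for which $\mathcal E\widehat{\mathbf x}$ and $\mathcal E\mathbf x$ agree on $S$.

The system in Step 4 is strictly diagonally dominant because $|S|\epsilon\le1/16$, so it has a unique solution.

### C. Estimation

For a nonempty assignment $\sigma$, call the fibres of $Y\mapsto Y|_\sigma$ the *$\sigma$-cells*. They are affine subspaces of $\mathcal P(\mathbb F_q)$. Write $r_\sigma(Y)$ for the sum of the entries of $\mathbf r$ over the $\sigma$-cell containing $Y$.

**Lemma 4.** *An estimator for $\mathcal M$ is given by*

$$(\mathcal E\mathbf r)_Y=-\sum_{\sigma\ne\emptyset}(1-D)^{-|\sigma|}\,r_\sigma(Y). \tag{5}$$

*Proof.* For any $(t,a)\in\sigma$, the indicator of a $\sigma$-cell is a sum of rows of block $(t,a)$. The rows of $\mathcal E$ therefore lie in the row space of $\mathcal M$. Since $\emptyset\in\Sigma(Y-W)$ exactly when $Y=W$, we have

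$$(I-\mathcal E)_{Y,W}=\sum_{\sigma\in\Sigma(Y-W)}(1-D)^{-|\sigma|}.$$

This has magnitude at most $\epsilon$ by Lemma 3. ∎

### D. Identification

The bit-test matrix used in [1] would multiply the column weight by about $\log N$. We use the geometry of the cells instead.

**Lemma 5.** *Step 2 can be carried out in time $m\cdot\operatorname{poly}(D^b,\log N)$, with $|T|\le m$.*

*Proof.* Compute all cell sums from the sketch. For each nonempty $\sigma$, retain the $3^b/\epsilon$ cells whose sums have largest magnitude. Because $D^b\ge4^b\cdot16k$ and $D\ge5$, the number $M$ of retained cells satisfies $M\le2D^b(D+1)^b<D^{3b}$.

Let $T$ consist of those $Y$ for which $\{Y\}$ is an intersection of at most $n$ retained cells. We find $T$ by solving at most $(M+1)^n\le q\le m$ linear systems over $\mathbb F_q$.

Let $u(Y)$ be the sum (5) restricted to retained cells. A discarded cell has sum of magnitude at most $3^{-b}\epsilon\|\mathbf r\|_1$, and

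$$\sum_\sigma(D-1)^{-|\sigma|}=\Big(1+\frac D{D-1}\Big)^b\le3^b.$$

Together with (4), this gives $|u(Y)-r_Y|\le2\epsilon\|\mathbf r\|_1$ for all $Y$.

Suppose $Y\notin T$. The intersection of all retained cells containing $Y$ has positive dimension, since otherwise at most $n$ of them would determine $Y$. (An empty intersection of cells means the whole space.) It therefore contains a line through $Y$. Every other retained cell meets this line in at most one point.

Hence at least $q-M\ge1/\epsilon$ points $W$ of the line have $u(W)=u(Y)$. One of them satisfies $|r_W|\le\epsilon\|\mathbf r\|_1$, and so $|r_Y|\le5\epsilon\|\mathbf r\|_1$. ∎

### E. Refitting

**Lemma 6.** *For any matrix with an estimator, the output of Algorithm 1 satisfies (1) with $C=4$, for all $\mathbf x$ and all $p\in[1,\infty]$.*

*Proof.* Put $\tau=\|\mathbf x-\mathbf x_k\|_1/k$. Fewer than $2k$ entries of $\mathbf x$ have magnitude greater than $\tau$. Let $\beta=\max_{Y\notin S}|x_Y|$, which never increases.

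Initially and after each refitting, $\mathcal E\mathbf r$ vanishes on $S$. Thus (4) gives $|r_Y|\le\epsilon\|\mathbf r\|_1$ on $S$. Off $S$ we have $\mathbf r=\mathbf x$. Therefore $\|\mathbf r\|_1\le\|\mathbf r\|_1/16+k(\beta+\tau)$, that is,

$$\epsilon\|\mathbf r\|_1\le(\beta+\tau)/30. \tag{6}$$

Suppose a round begins with $\beta>2\tau$. Then $\epsilon\|\mathbf r\|_1<\beta/20$, so an index attaining $\beta$ belongs to $T\setminus S$. By (4), the index $Y$ added in Step 3 has $|x_Y|\ge9\beta/10>\tau$. This cannot happen in all $2k$ rounds, so finally $\beta\le2\tau$.

Now (6) gives $\|\mathbf r\|_1\le4k\tau$ and $\|\mathbf r\|_\infty\le2\tau$. It follows that $\|\mathbf r\|_p\le4k^{1/p}\tau$. ∎

Combining Lemmas 3–6, and using $k\le D^b$ and $q\le m$, proves our main result.

**Theorem 2.** *Let $b,k\ge1$ and $L\ge2$ be integers, define $D$ and $n$ by (3), and let $N=q^n$ for a prime $q\ge D^{3bn}$. There is a strongly explicit group matrix with $N$ columns, $m=bDN^{1/L}$ rows and column weight*
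$$bD=O(b^2Lk^{1/b})$$
*for which Algorithm 1 satisfies (1) with $C=4$, for all $\mathbf x$ and all $p\in[1,\infty]$. The runtime is $m\cdot\operatorname{poly}(D^b,\log N)$. For $k\ge2$ and $b=\lceil\log k\rceil$, the weight is $O(L\log^2k)$.*

**Corollary 1.** *For each $\gamma\in(0,1)$ there is $c>0$ such that, whenever $2\le k\le N^c$, there is a strongly explicit binary scheme with the guarantee of Theorem 2, at most $N^\gamma$ rows, runtime $O(N^\gamma)$ and column weight*
$$O(\log^2k)\cdot k^{O(1/\log\log_kN)}.$$
*The implied constants depend on $\gamma$. If $k\le(\log N)^A$ for a fixed $A$, the weight is $O(\log^2k)$.*

*Proof.* Put $\nu=\log_kN\ge1/c$, and take

$$L=\lceil2/\gamma\rceil,\qquad b=\min\Big(\lceil\log k\rceil,\Big\lfloor\frac{\log\nu}{4\log L}\Big\rfloor\Big).$$

For small $c$ we have $b\ge1$. Also $n\le\nu^{1/4}$ and $\log D=O(\log k)$. Thus $3bn^2\log D=O(\nu^{1/2}\log\nu\log k)$, which is at most $\log N$ for small $c$.

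Apply Theorem 2 with a prime $q$ between $N^{1/n}$ and $2N^{1/n}$. Keep $N$ of the columns, treating the other entries of the signal as zero and discarding them from the output. Each of $2^n$, $D^b$ and $\log N$ is $N^{o(1)}$ as $\nu\to\infty$, so the row count and runtime are at most $N^{\gamma/2+o(1)}$. Finally, $b=O(\log k)$ and $k^{1/b}\le2k^{O(1/\log\nu)}$. ∎

## IV. Lower Bounds

Both bounds come from null vectors with one large entry and small $\ell_1$ norm.

**Lemma 7.** *Suppose a deterministic scheme with matrix $\mathcal M$ satisfies (1). If $\mathcal M\mathbf z=\mathbf 0$ and $\|\mathbf z\|_\infty\ge1/2$, then $k^{1-1/p}\le2C\|\mathbf z\|_1$. The same holds for a nonuniform scheme if $\mathbf z$ is annihilated by all its possible matrices.*

*Proof.* Some choice of the random bits, if there are any, succeeds on both $\mathbf 0$ and $\mathbf z$. These have the same sketch, and (1) forces the output to be $\mathbf 0$. Hence $1/2\le\|\mathbf z\|_p\le Ck^{1/p-1}\|\mathbf z\|_1$. ∎

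### A. Group Matrices

**Theorem 3.** *Suppose a deterministic scheme satisfies (1) with an $m\times N$ group matrix of weight $K$.*

*(i) If $N\ge2m^{s+1}$ for an integer $s\ge1$, then $K\ge s\big((1-1/p)\log k-\log(4C)\big)$.*

*(ii) If the maps are linear functionals on a vector space over a finite field, and $N\ge2m$, then $K\ge k^{1-1/p}/(4C)$.*

*Proof.* Averaging over the cosets of a subgroup is a translation-invariant orthogonal projection. Its rank is the index of the subgroup, and its $\ell_1$ operator norm is 1. Any such projections $P_1,\dots,P_g$ commute.

Thus $\prod_i(I-P_i)$ is an orthogonal projection with constant diagonal. If the ranks of the $P_i$ sum to at most $N/2$, its trace is at least $N/2$. The vector $\mathbf z=\prod_i(I-P_i)\mathbf e_0$ then has $z_0\ge1/2$, and is annihilated by every $P_i$.

(i) Divide the maps into $g=\lceil K/s\rceil$ classes of size at most $s$. Let $P_i$ correspond to the intersection of the kernels in class $i$. The ranks sum to at most $gm^s\le m^{s+1}$. Each fibre of a map is a union of cosets of the corresponding intersection, so $\mathcal M\mathbf z=\mathbf 0$. Since $\|\mathbf z\|_1\le2^g\le2^{K/s+1}$, Lemma 7 gives the result.

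(ii) Let the $P_i$ correspond to the distinct kernels, and let $P$ be the average over the whole space. Any two distinct kernels sum to the whole space, so $P_iP_j=P$ for $i\ne j$. Hence $\prod_i(I-P_i)=I-\sum_iP_i+(g-1)P$ and $\|\mathbf z\|_1\le2K$. Apply Lemma 7. ∎

For $L\ge3$ and large $q$, the parameters of Theorem 2 allow $s=L-2$. For fixed $p>1$ and $C=4$, the least weight of a group matrix of that size therefore lies between $\Omega(L\log k)$ and $O(L\log^2k)$.

**Remark 1.** The scheme of [1, Corollary 4] selects $O(\log N)$ blocks of a Porat-Rothschild matrix using $O(\log N\log(k\log N))$ random bits. Suppose that matrix is formed from its full linear code and has at most $N/2$ rows. Any rule that selects $O(\log N)$ blocks from $r$ random bits uses $O(2^r\log N)$ blocks in total. Applying the proof of (ii) to those blocks shows that a nonuniform $\ell_2/\ell_1$ guarantee requires
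$$r\ge\tfrac12\log k-\log\log N-O(1).$$

### B. Array Matrices

From now on, $n$ and $q$ denote the length and alphabet size of an orthogonal array.

**Lemma 8.** *Let $A_0,\dots,A_{K-1}\subseteq[n]$ have size at most $w$, and let $s\ge2$. There are integers $c_B$, indexed by sets $B\subseteq[n]$ of size at most $sw$, such that*
$$\sum_{B\supseteq T}c_B=1\quad\text{whenever }T\subseteq A_j\text{ for some }j,$$
*and*
$$\sum_B|c_B|\le\Gamma:=\sum_{j\in[K]}\ \sum_{0\le i\le\log_sK}2^i\binom{|A_j|}i.$$

*Proof.* We query an unknown set $T$ one element at a time. Let $P$ and $Q$ be the elements found so far to be in $T$ and outside $T$, respectively. Let $J=\{j:P\subseteq A_j\}$. While some unqueried element lies in at most $|J|/s$ of the sets $A_j$ with $j\in J$, query the least such element.

If $T\subseteq A_j$, then $j$ stays in $J$. Each positive answer divides $|J|$ by at least $s$, so $|P|\le\log_sK$. On termination, every element outside $Q$ lies in more than $|J|/s$ of the surviving sets. Counting incidences gives $|[n]\setminus Q|\le sw$.

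The outcome $(P,Q)$ is determined by $P$, since running the procedure on $P$ reproduces it. A set $T$ has this outcome exactly when $P\subseteq T\subseteq[n]\setminus Q$. The indicator of that condition is

$$\sum_{R\subseteq P}(-1)^{|R|}\,\mathbf 1\big[T\subseteq[n]\setminus(Q\cup R)\big].$$

Define the $c_B$ by summing this expression over all distinct outcomes of subsets of the $A_j$. Every such subset has exactly one outcome, which proves the identity. Each outcome contributes $2^{|P|}$ terms, and $P$ is a subset of some $A_j$ of size at most $\log_sK$. This proves the bound. ∎

**Theorem 4.** *Suppose a deterministic scheme satisfies (1) with an $m\times N$ array matrix of weight $K$ and width $w$. If, for an integer $s\ge2$, the array has strength at least $(s+1)w$ and $N\ge2m^{s+2}$, then*
$$k^{1-1/p}\le4CK\sum_{0\le i\le\log_sK}2^i\binom wi.$$

*Proof.* Apply Lemma 8 to the coordinate sets $A_j$ of the matrix, and fix a word $Y$. Let $\mu_B\in\mathbb R^N$ be the uniform distribution on the words that agree with $Y$ on $B$. Put

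$$\mathbf z=\mathbf e_Y-\sum_Bc_B\mu_B.$$

Write $\mathbf u$ for the uniform distribution on the alphabet. Since $|B\cup A_j|\le(s+1)w$, the image of $\mu_B$ in block $j$ is

$$\bigotimes_{i\in A_j}\big(\mathbf u+\mathbf 1[i\in B](\mathbf e_{Y_i}-\mathbf u)\big)=\sum_{T\subseteq A_j}\mathbf 1[T\subseteq B]\,\pi_T.$$

Here $\pi_T$ is the tensor product with factors $\mathbf e_{Y_i}-\mathbf u$ on $T$ and $\mathbf u$ on $A_j\setminus T$. The image of $\mathbf e_Y$ is $\sum_{T\subseteq A_j}\pi_T$. Lemma 8 therefore gives $\mathcal M\mathbf z=\mathbf 0$.

Since $m=\sum_jq^{|A_j|}$, we have $\mu_B(Y)=q^{|B|}/N\le m^s/N$ and $\Gamma\le\sum_j3^{|A_j|}\le m^2$. Hence $z_Y\ge1/2$, while $\|\mathbf z\|_1\le1+\Gamma\le2\Gamma$. Apply Lemma 7. ∎

**Corollary 2.** *Fix $p>1$ and $C$, and let $k$ be sufficiently large. If a deterministic scheme satisfies (1) with an array matrix having $N\ge2m^4$, then*
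$$K\ge k^{\Omega(1/\log(2+\log_km))}.$$

*Proof.* Take $s=2$ in Theorem 4. For large $k$ it forces $v=\log K>0$. With $\lambda=v/(v+2w)$, we have

$$\sum_{i\le v}2^i\binom wi\le\lambda^{-v}(1+2\lambda)^w\le\big(e(1+2w/v)\big)^v.$$

Since $w\le\log m$, the ratio $u=(\log k)/v$ satisfies $u=O(\log(2+u\log_km))$. Hence $u=O(\log(2+\log_km))$. ∎

## V. Array Variant

We now show that the exponent in Corollary 2 has the right order. The construction subsamples the coordinates of a binary code. It is probabilistic, but the matrix obtained works for all signals.

**Theorem 5.** *Let $N=2^{n/2}$, where $n$ is even and exceeds an absolute constant. Let $L\ge60$, $b\ge2$ and $k\ge1$ be integers with $10L^b\ln(64k)\le n$. There is an array matrix with $N$ columns, weight $K=O(bk^{2/b}\log N)$ and at most $KN^{4/L}$ rows that has an estimator. With $T$ taken to be all indices, Algorithm 1 therefore satisfies (1) with $C=4$, for all $\mathbf x$ and all $p\in[1,\infty]$.*

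*Proof.* Take a binary linear code of length $n$ and dimension $n/2$ whose distance and dual distance both exceed $n/10$. A random code has this property with positive probability, because the binary entropy of $1/10$ is less than $1/2$. The code is an orthogonal array of strength $\lfloor n/10\rfloor$.

Put $D=\lceil16n(128k)^{2/b}\rceil$. For each $(t,a)\in[b]\times[D]$, choose $A_{t,a}\subseteq[n]$ by including each coordinate independently with probability $1/L$. The matrix is defined by the $K=bD$ projections onto these sets.

By the Chernoff bound, all the sets have size at most $2n/L$, except with probability $bDe^{-n/(3L)}$. This is less than $1/2$ for large $n$, since $bD=O(n^2k)$ and $n/L\ge\max(\sqrt n,10\ln(64k))$. When the size bound holds, the width condition and the row bound follow.

For an assignment $\sigma$, let $A_\sigma=\bigcap_{(t,a)\in\sigma}A_{t,a}$, with $A_\emptyset=[n]$. For a codeword $W$, define

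$$\Phi_\sigma(W)=\big(1-L^{|\sigma|-b}\big)^{|A_\sigma\cap\operatorname{supp}W|},\qquad g(W)=\sum_\sigma(-D)^{-|\sigma|}\Phi_\sigma(W),$$

where $0^0=1$. Each $\Phi_\sigma(W)$ lies in $[0,1]$. If $\sigma$ does not assign $t$, then averaging $\Phi_{\sigma\cup\{(t,a)\}}(W)$ over $A_{t,a}$ gives $\Phi_\sigma(W)$.

For fixed $W$ we can write

$$g(W)=D^{-b}\sum_{|\rho|=b}H_\rho,\qquad H_\rho=\sum_{\sigma\subseteq\rho}(-1)^{|\sigma|}\Phi_\sigma(W).$$

Here $|H_\rho|\le2^b$, and $H_\rho$ has mean zero in each of its $b$ random sets when the others are fixed.

For independent copies $X_0,\dots,X_{D-1}$ of a bounded mean-zero variable, symmetrization and Khintchine's inequality [18] give

$$\mathbb E\Big|\sum_aX_a\Big|^n\le(2\sqrt{nD})^n\,\mathbb E|X_0|^n.$$

Apply this in each of the $b$ directions in turn, conditioning on the sets in the other directions. We obtain

$$\big(\mathbb E|g(W)|^n\big)^{1/n}\le(16n/D)^{b/2}\le\frac1{128k}.$$

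By Markov's inequality and a union bound, $|g(W)|\le1/(64k)$ for all codewords $W$, except with probability $N2^{-n}<1/2$. Fix sets satisfying this and the size bound.

Let $f=\Phi_\emptyset-g$ and $\mathcal E_{Y,W}=f(Y-W)$. The function $f$ is a combination of the $\Phi_\sigma$ with $\sigma\ne\emptyset$, each of which is determined by a single projection. The rows of $\mathcal E$ thus lie in the row space of the matrix. We have $f(0)=1$. For $W\ne0$, the distance of the code gives

$$|f(W)|\le e^{-n/(10L^b)}+\frac1{64k}\le\frac1{32k}.$$

So $\mathcal E$ is an estimator, and Lemma 6 applies. ∎

**Corollary 3.** *Fix $\gamma\in(0,1/5]$ and $p\in(1,\infty]$. There is $c>0$ such that the following holds when $N$ is a sufficiently large power of 2 and $2^{(\log\log N)^2}\le k\le N^c$. Among array matrices with at most $N^\gamma$ rows that admit a deterministic scheme satisfying (1) with $C=4$, the least column weight is*
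$$k^{\Theta(1/\log\log_kN)}.$$

*Proof.* The lower bound follows from Corollary 2. For the upper bound, apply Theorem 5 with $L=\max(60,\lceil8/\gamma\rceil)$ and the largest permitted $b$. For small $c$ we have $b\ge2$, $b=\Theta(\log\log_kN)$ and $KN^{4/L}\le N^\gamma$. The lower bound on $k$ gives $b\log N=k^{O(1/\log\log_kN)}$. ∎

## VI. Conclusion and Further Research

The column weight $\Omega(k)$ of the deterministic scheme in [1] is not forced by its error guarantee. With $N^\gamma$ measurements and polylogarithmic $k$, weight $O(\log^2k)$ suffices, and group matrices with at most $N^{1/3}$ rows need $\Omega(\log k)$. For array matrices in the range of Corollary 3, the tradeoff is determined up to a constant factor in the exponent.

Three questions remain open.

1. Is the least weight for group matrices of order $\log k$, of order $\log^2k$, or in between?
2. Does Corollary 2 extend to all group matrices, or to all binary matrices?
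3. Can a general binary matrix with $N^\gamma$ rows achieve an $\ell_\infty/\ell_1$ guarantee with weight independent of $k$?
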